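\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Additive Bound on the Support of\\ Approximate Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every game with $n$ players, $m$ actions per player and payoffs in $[0,1]$ has an $\varepsilon$-correlated equilibrium that is uniform over a multiset of $O(\log n/\varepsilon^2)+(2\ln m/\varepsilon)^{O(1/\varepsilon)}$ action profiles. For fixed $\varepsilon$, this replaces the bound $O(\log m\,(\log m+\log n))$ of Babichenko, Barman and Peretz by $O(\log n)$ plus a polylogarithm of $m$. The new bound is the better one once $\log n$ exceeds a power of $\log m$ that depends on $\varepsilon$.

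We also show that our coefficient of $\ln n$ is optimal. If $\varepsilon\in(0,1)$ is fixed, $m\geq2$ and $\log m=(\log n)^{o(1)}$, then the smallest support of an $\varepsilon$-correlated equilibrium is, in the worst case, $(1+o(1))\ln n/I(\varepsilon)$. Here $I(\varepsilon)$ is the relative entropy of a coin with heads probability $(1+\varepsilon)/2$ with respect to a fair coin.
\end{abstract}

\section{Introduction}

A correlated equilibrium~\cite{aumann} is a lottery over action profiles with the property that no player, on being told her own part of the outcome, wants to play anything else. Somebody has to run this lottery and the players have to understand it, so the number of its possible outcomes matters. This paper asks how few outcomes suffice in a game with $n$ players and $m$ actions per player, when gains of at most $\varepsilon$ are ignored.

The study of small supports goes back to Alth\"ofer~\cite{A} for zero-sum games and to Lipton, Markakis and Mehta~\cite{LMM} for Nash equilibria. Babichenko, Barman and Peretz~\cite{BBP} (see also~\cite{BBP2}) proved that there is always an $\varepsilon$-correlated equilibrium with support size
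\begin{equation}\label{eq:old}
O\left(\frac{\log m\,(\log m+\log n-\log\varepsilon)}{\varepsilon^4}\right),
\end{equation}
and also one with support size $O((m\log m+\log n)/\varepsilon^2)$. To our knowledge, these have remained the best upper bounds for fixed $\varepsilon$.

Later work has supplied lower bounds. Arieli and Babichenko~\cite{AB} showed that $\Omega(\log n)$ profiles can be necessary with two actions per player. For uniform distributions over multisets, Balko and \v{C}\'i\v{z}ek (see~\cite[Theorem~18]{Bolzano}) obtained $\Omega(\log n/(\varepsilon^2\log(1/\varepsilon)))$. Soleymani, Jaillet, Farina and Rafiey~\cite{SJFR} settled the two-player case, with a lower bound of $\Omega(\log^2m/\varepsilon^4)$ for small $\varepsilon$ and large $m$. For small fixed $\varepsilon$, then, (\ref{eq:old}) is optimal as long as $n$ is polynomial in $m$. With more players, the dominant term of (\ref{eq:old}) is the product $\log m\cdot\log n$, and none of the lower bounds explains it.

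Must the cost of many players be multiplied by the cost of many actions? We show that the two costs can be added instead. Let
\[
I(\varepsilon)=\frac{1+\varepsilon}{2}\ln(1+\varepsilon)+\frac{1-\varepsilon}{2}\ln(1-\varepsilon)\ \geq\ \frac{\varepsilon^2}{2}.
\]
Our main result (Theorem~\ref{theo:main}) is that, for every $\gamma\in(0,1]$, every game has an $\varepsilon$-correlated equilibrium that is uniform over a multiset of
\[
(1+\gamma)\frac{\ln n}{I(\varepsilon)}+\left(\frac{2\ln m}{\varepsilon}\right)^{O_\gamma(1/\varepsilon)}
\]
profiles. The coefficient of $\ln n$ does not depend on $m$, and it is of order $\varepsilon^{-2}$ rather than $\varepsilon^{-4}$. It is also optimal up to the factor $1+\gamma$, even if non-uniform distributions are allowed (Theorem~\ref{theo:lower} in Appendix~\ref{app:tight}). Table~\ref{table:results} collects the bounds.

\begin{table}[h]
\begin{center}
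\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
 & Support size & Source\\
\hline
Upper bounds & $O\big(\log m\,(\log m+\log n-\log\varepsilon)/\varepsilon^4\big)$ & \cite{BBP}\\
 & $O\big((m\log m+\log n)/\varepsilon^2\big)$ & \cite{BBP}\\
 & $(1+\gamma)\ln n/I(\varepsilon)+(2\ln m/\varepsilon)^{O_\gamma(1/\varepsilon)}$ & Theorem~\ref{theo:main}\\
\hline
Lower bounds & $\Omega(\log n)$, for $\varepsilon<1/4$ & \cite{AB}\\
 & $\Omega(\log^2m/\varepsilon^4)$, for small $\varepsilon$ and large $m$ & \cite{SJFR}\\
 & $(1-o(1))\ln n/I(\varepsilon)$, for fixed $\varepsilon$ & Theorem~\ref{theo:lower}\\
\hline
\end{tabular}
\caption{Bounds on the worst-case support size of an $\varepsilon$-correlated equilibrium.}
\label{table:results}
\end{center}
\end{table}

For fixed $\varepsilon$, the earlier bounds give the optimal order $\log n$ only when $m=O(\log n/\log\log n)$. Ours gives it for all $m\leq\exp((\ln n)^{c\varepsilon})$, where $c>0$ is an absolute constant. In the part of this range where $m\geq\ln n$, it saves a factor of order $\log m$ over both earlier bounds. When $\log m=(\log n)^{o(1)}$, it determines the worst-case support size up to a factor $1+o(1)$ (Corollary~\ref{cor:sharp}). The exponent of $\log m$ in our bound grows with $1/\varepsilon$, so we do not improve (\ref{eq:old}) when $\log n$ is a low power of $\log m$. Our results concern existence only.

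The main step is a structural statement (Theorem~\ref{theo:few}). The proof of (\ref{eq:old}) starts from an approximate Nash equilibrium in which each player uses $O(\log m+\log n)$ actions~\cite{BP}. We show that correlation lets us divide the $\log n$ in this count by any large $K$, at an additive cost that is polynomial in $K$ for fixed accuracy. The construction builds on the multi-scale learning scheme of Peng and Rubinstein~\cite{PR} and of Dagan, Daskalakis, Fishelson and Golowich~\cite{DDFG}. That scheme yields a mixture of $(\log m/\varepsilon)^{O(1/\varepsilon)}$ product distributions, each of which may have full support. Our contribution is a way to run it with so few pure actions that a union bound over the players, applied to plain sampling, would fail.

\section{Preliminaries}
\label{sect:prelim}

Throughout, $n,m\geq2$. An \emph{$n$-player $m$-action game} has players $[n]=\{1,\dots,n\}$, the action set $[m]$ for each player, and payoff functions $u_i:[m]^n\to[0,1]$. For a profile $a$, we write $a_{-i}$ for the actions of the players other than $i$. We denote by $\Delta(B)$ the set of distributions on a finite set $B$. A distribution over profiles is \emph{$k$-uniform} if it is uniform over a multiset of $k$ profiles. A player \emph{uses} an action if that action has positive probability under her marginal. We adopt the definition of~\cite{BBP}.

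\begin{definition}
For a player $i$ and a \emph{switching rule} $f:[m]\to[m]$, let $R^i_f(a)=u_i(f(a_i),a_{-i})-u_i(a)$. A distribution $\pi\in\Delta([m]^n)$ is an \emph{$\varepsilon$-correlated equilibrium} ($\varepsilon$-CE) if $\E_{a\sim\pi}[R^i_f(a)]\leq\varepsilon$ for all $i$ and $f$.
\end{definition}

We need two standard facts.

\begin{fact}[Hoeffding--Azuma inequality~\cite{H}]\label{fact:azuma}
Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be $\sigma$-fields. Suppose that each $X_t$ is $\mathcal G_{t+1}$-measurable and takes values in a fixed interval of length $L$. Then, for $\delta>0$,
\[
\Pr\left(\frac1S\sum_{t=1}^S\big(X_t-\E[X_t\mid\mathcal G_t]\big)\geq\delta\right)\leq e^{-2\delta^2S/L^2}.
\]
\end{fact}

\begin{fact}[Multiplicative weights~{\cite[Theorem~2.2]{CBL}}]\label{fact:mw}
Let $r^1,\dots,r^H\in[0,1]^m$. Let $x^s\in\Delta([m])$ give action $\alpha$ a probability proportional to $\exp\big(\sqrt{8\ln m/H}\,\sum_{s'<s}r^{s'}(\alpha)\big)$. Then
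\[
\frac1H\sum_{s=1}^H\ip{x^s}{r^s}\geq\max_{\alpha\in[m]}\frac1H\sum_{s=1}^Hr^s(\alpha)-\sqrt{\frac{\ln m}{2H}}.
\]
\end{fact}

\section{Few Actions per Player}

The goal of this section is the following theorem.

\begin{theorem}\label{theo:few}
Let $d\geq2$ and $K\geq8d^4\ln m$ be integers. Every $n$-player $m$-action game has a $(9/d)$-CE in which the number of actions that each player uses is at most
\[
\frac{8d^4\ln(4n)}{K}+K^{3d}.
\]
\end{theorem}

We first describe the idea. The game is played repeatedly. As in~\cite{PR,DDFG}, each player runs $d$ copies of multiplicative weights on nested time scales, and in each round she follows one copy chosen at random. To save actions, she replaces each mixed strategy $x$ by a sample from $x$, which we call a \emph{deck}, and she reuses the deck in $K$ \emph{passes}.

The decks are too small for every player's payoffs to stay near their expectations. But a learner adapts to whatever payoffs she sees. All she needs is that \emph{her own} deck earn nearly as much as $x$ would have earned. A typical deck does so against all but a tiny fraction of the possible courses of play, and the fraction is small enough to pay for the $K$-fold reuse.

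Among $n$ players, some will still draw an atypical deck. They cannot simply redraw, since that would change the distribution of play against which the other players' decks were judged. Each player therefore takes a typical deck for $K-1$ of the passes, and for one random pass she takes a spare deck whose law exactly cancels the bias. Each single pass then looks like independent sampling from $x$, and the analysis needs nothing about how different passes are correlated.

\subsection{Construction}

Fix the game, $d$ and $K$, and set
\[
H=\left\lceil\frac{d^2\ln m}{2}\right\rceil,\qquad P=2d^2K,\qquad T_g=(HKP)^g\quad(0\leq g\leq d).
\]
Since $H\leq d^2\ln m$, we have $2d^2H\leq K$, and hence $T_d\leq K^{3d}$.

Let $\Sigma=[m]\cup\{*\}$, where $*$ stands for an action that has not been decided yet. We define a randomized procedure $\Play_g(p)$ for each \emph{level} $g\in\{0,\dots,d\}$ and each $p=(p_1,\dots,p_n)\in\Delta(\Sigma)^n$. A \emph{call} of $\Play_g(p)$ lasts $T_g$ rounds. In round $t$ it receives one input symbol from $\Sigma$ for each player, and it outputs a profile $a(t)\in[m]^n$ before it sees any later input. The parameter $p$ serves as a forecast of the inputs, but the procedure is defined for all inputs. For a set $J$ of rounds, the \emph{reward vector} of player $j$ is
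\[
r_j^J\in[0,1]^m,\qquad r^J_j(\alpha)=\frac1{|J|}\sum_{t\in J}u_j(\alpha,a_{-j}(t)).
\]
We identify calls, and the stages defined below, with their sets of rounds.

The procedure $\Play_0(p)$ outputs its input, with any $*$ replaced by action $1$. For $g\geq1$, write $T=T_{g-1}$ and $b=dPT$. A call of $\Play_g(p)$ consists of $H$ \emph{stages}, a stage consists of $K$ \emph{passes}, and a pass consists of $P$ \emph{subcalls} of level $g-1$. Each stage runs as follows, with fresh randomness.

\medskip\noindent\textbf{Strategies.} Each player $j$ computes $x_j\in\Delta([m])$ by the rule of Fact~\ref{fact:mw}, from her reward vectors in the earlier stages of the current call. Let $Q_j$ be the following random operation on a symbol. An action is left unchanged. The symbol $*$ is replaced, with probability $1/g$, by an action drawn from $x_j$, and is otherwise left unchanged. Let $p'_j$ be the law of the result of applying $Q_j$ to a symbol drawn from $p_j$. All subcalls of the stage are calls of $\Play_{g-1}(p')$.

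\medskip\noindent\textbf{Safe decks.} A \emph{deck} is a sequence $Y\in[m]^b$. Its $b$ positions are its \emph{cards}, and $\bar Y\in\Delta([m])$ is its empirical distribution. For $v\in\Sigma^T$, let $\Pr_v$ refer to a trial call $C$ of $\Play_{g-1}(p')$ in which the inputs of player $j$ are $v$, and the inputs of each player $j'\neq j$ are drawn from $p'_{j'}$, independently across players and rounds. The trial call is used only to define
\[
\risk_j(Y)=\max_{v\in\Sigma^T}\ {\Pr}_v\left(\ip{x_j-\bar Y}{r_j^C}>\frac1d\right).
\]
The deck $Y$ is \emph{safe} for $j$ if $\risk_j(Y)\leq e^{-2dKT}$.

Most decks are safe. Indeed, let $Y\sim x_j^{\otimes b}$. For each fixed $r\in[0,1]^m$, Fact~\ref{fact:azuma} gives $\Pr(\ip{x_j-\bar Y}{r}>1/d)\leq e^{-2b/d^2}=e^{-4dKT}$. The law of the trial call does not depend on $Y$. Bounding the maximum over $v$ by a sum, we get $\E[\risk_j(Y)]\leq(m+1)^Te^{-4dKT}$. Since $\ln(m+1)\leq K$, Markov's inequality yields
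\begin{equation}\label{eq:safe}
\Pr(Y\text{ is not safe for }j)\leq(m+1)^Te^{-2dKT}\leq e^{-K}\leq\frac1K.
\end{equation}
Let $\mu_j$ be $x_j^{\otimes b}$ conditioned on the deck being safe for $j$. By (\ref{eq:safe}), $(K-1)\mu_j\leq Kx_j^{\otimes b}$ pointwise. So there is a probability distribution $\mu'_j$ on decks such that
\begin{equation}\label{eq:mix}
\left(1-\frac1K\right)\mu_j+\frac1K\,\mu'_j=x_j^{\otimes b}.
\end{equation}

\medskip\noindent\textbf{Dealing.} Each player $j$ draws a \emph{regular deck} $Y_j\sim\mu_j$, a \emph{spare deck} $Y'_j\sim\mu'_j$, and a uniform index $\kappa_j\in[K]$. All these draws are independent. She holds the spare deck in pass $\kappa_j$ and the regular deck in every other pass.

\medskip\noindent\textbf{Passes.} In every round of a pass, each player picks a card uniformly at random among those cards of the deck she holds that she has not yet picked in this pass. She also tosses a coin that shows heads with probability $1/g$. If her input symbol is $*$ and the coin shows heads, the symbol is replaced by the action on the card. The resulting symbols are the input of the current subcall for this round, and the output of the subcall is the output of the round.

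\medskip
This completes the definition. A pass has $PT=b/d$ rounds, so it picks only a $1/d$ fraction of the cards of a deck.

\begin{remark}\label{rem:pass}
Fix $x_1,\dots,x_n$, the inputs of the stage, and one pass. By (\ref{eq:mix}), the deck that player $j$ holds in this pass has law $x_j^{\otimes b}$. She picks distinct cards, independently of the actions on them, so these actions are independent draws from $x_j$. Hence, \emph{within this one pass}, the inputs of the subcalls have the same joint law as if $Q_j$ were applied to each input symbol of each player $j$, independently across players and rounds.
\end{remark}

\subsection{Existence}

Fix a player $i$. Say that a subcall $C$ of a stage \emph{fails} if
\[
\ip{x_i-\bar Y_i}{r_i^C}>\frac1d,
\]
where $x_i$ and $Y_i$ are her strategy and her regular deck in that stage. We use this definition in every pass, including the one in which she holds the spare deck. For a call of level $g$, let $N$ be the sum of the lengths of all failed subcalls nested inside it, at all the levels $0,\dots,g-1$. Thus $0\leq N\leq gT_g$. Let
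\[
\psi_{g,p}(v,w)=\E[e^N]
\]
for a call of $\Play_g(p)$ with fixed inputs, $v$ for player $i$ and $w$ for the other players. For a nonnegative function $F$ of the other players' inputs over some set of rounds, write
\[
\|F\|_p=\big(\E_w[F(w)^K]\big)^{1/K},
\]
where the inputs of each $j\neq i$ are drawn from $p_j$, independently across players and rounds. The subscript indicates the measure; the exponent of the norm is always $K$.

\begin{lemma}\label{lem:fail}
For all $0\leq g\leq d$, all $p$ and all $v\in\Sigma^{T_g}$, we have $\|\psi_{g,p}(v,\cdot)\|_p\leq e^{gT_g/d}$.
\end{lemma}

\begin{proof}
We use induction on $g$. For $g=0$ we have $N=0$. Let $g\geq1$ and $T=T_{g-1}$. We treat one subcall, then one stage, and then the whole call.

\emph{One subcall.} Fix the strategies $x=(x_1,\dots,x_n)$ of a stage, which determine $p'$, and fix a deck $Y_i$ that is safe for $i$. For a subcall with fixed inputs $(v',w')$, let $q(v',w')$ be the probability that it fails, and let
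\[
\chi(v',w')=\E\left[\exp\big(N'+T\cdot\mathbf 1\{\text{the subcall fails}\}\big)\right],
\]
where $N'\leq(g-1)T$ is the value of $N$ for the subcall itself. Then $\chi\leq\psi_{g-1,p'}+e^{gT}q$. Since $q^K\leq q$ and $Y_i$ is safe,
\[
\|q(v',\cdot)\|_{p'}\leq\risk_i(Y_i)^{1/K}\leq e^{-2dT}.
\]
The triangle inequality and the induction hypothesis now give, for every $v'$,
\begin{equation}\label{eq:chi}
\|\chi(v',\cdot)\|_{p'}\leq e^{(g-1)T/d}+e^{-dT}\leq e^{(g-1)T/d}\left(1+\frac1d\right)\leq e^{gT/d}.
\end{equation}

\emph{One stage.} Consider a stage with strategies $x$ and fixed inputs $(v,w)$. Let $M$ be its contribution to $N$, and let $\Phi_x(v,w)=\E[e^M]$. We claim that, for all $x$ and $v$,
\begin{equation}\label{eq:stage}
\|\Phi_x(v,\cdot)\|_p\leq e^{gKPT/d}.
\end{equation}
Split the inputs into blocks $(v^{\kappa,\ell},w^{\kappa,\ell})$ of $T$ rounds each, where $\kappa\in[K]$ is the pass and $\ell\in[P]$ is the subcall. Let $\xi_j$ consist of the two decks, the index $\kappa_j$, the card picks and the coin tosses of player $j$ in this stage, not including those made inside subcalls. The variables $\xi_1,\dots,\xi_n$ are independent. They determine the inputs $(\tilde v^{\kappa,\ell},\tilde w^{\kappa,\ell})$ of the subcalls, and given them the subcalls are independent.

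Fix $\xi_i$. This fixes the safe deck $Y_i$, the function $\chi$ and all the $\tilde v^{\kappa,\ell}$, none of which depends on $w$. The conditional expectation of $e^M$ is
\[
\theta(w)=\E_{\xi_{-i}}\left[\prod_{\kappa=1}^K\prod_{\ell=1}^P\chi(\tilde v^{\kappa,\ell},\tilde w^{\kappa,\ell})\right].
\]
Apply H\"older's inequality to the $K$ passes, and then Remark~\ref{rem:pass} to each pass:\footnote{Splitting dependent terms into groups of independent ones goes back to Hoeffding's treatment of $U$-statistics~\cite{H}. A similar device is used for sampled mixed strategies in~\cite{BP}.}
\[
\theta(w)^K\leq\prod_{\kappa=1}^K\E_{\xi_{-i}}\left[\prod_{\ell=1}^P\chi(\tilde v^{\kappa,\ell},\tilde w^{\kappa,\ell})^K\right]
=\prod_{\kappa=1}^K\prod_{\ell=1}^P\E_Q\left[\chi\big(\tilde v^{\kappa,\ell},Q(w^{\kappa,\ell})\big)^K\right].
\]
Here $Q$ applies $Q_j$ independently to every symbol of every player $j\neq i$. Now draw $w$ according to $p$. The blocks $w^{\kappa,\ell}$ are independent, and each $Q(w^{\kappa,\ell})$ is distributed according to $p'$. Hence, by (\ref{eq:chi}),
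\[
\|\theta\|_p\leq\prod_{\kappa,\ell}\|\chi(\tilde v^{\kappa,\ell},\cdot)\|_{p'}\leq e^{gKPT/d}.
\]
The function $\Phi_x(v,\cdot)$ is the average of $\theta$ over $\xi_i$, whose law does not depend on $w$. So (\ref{eq:stage}) follows from the triangle inequality.

\emph{The whole call.} Let $(v^s,w^s)$, $x^s$ and $M_s$ be the inputs, the strategies and the contribution of stage $s\in[H]$. Put $F_0=1$ and $F_s(w^1,\dots,w^s)=\E[e^{M_1+\dots+M_s}]$. Stage $s$ depends on the earlier stages only through $x^s$, so
\[
F_s(w^1,\dots,w^s)=\E\left[e^{M_1+\dots+M_{s-1}}\,\Phi_{x^s}(v^s,w^s)\right].
\]
The joint law of $M_1+\dots+M_{s-1}$ and $x^s$ does not depend on $w^s$. Taking the norm in the variable $w^s$ alone, we get from the triangle inequality and (\ref{eq:stage}) that
\[
\|F_s(w^1,\dots,w^{s-1},\cdot)\|_p\leq e^{gKPT/d}\,F_{s-1}(w^1,\dots,w^{s-1}).
\]
Taking the norm in the remaining variables gives $\|F_s\|_p\leq e^{gKPT/d}\|F_{s-1}\|_p$. Since $F_H=\psi_{g,p}(v,\cdot)$ and $HKPT=T_g$, the lemma follows.
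\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:few}]
Let $S$ be the least multiple of $T_d$ with $S\geq4d^2\ln(4n)$. Let $p^*$ be the forecast that puts all the mass on $*$ for every player. Run $S/T_d$ independent calls of $\Play_d(p^*)$, with all inputs equal to $*$. We show that, with positive probability, the uniform distribution over the outputs $a(1),\dots,a(S)$ is a $(9/d)$-CE.

Fix a player $i$, and omit her index from reward vectors. Write $r^t$ for her reward vector in the single round $t$. In round $t$ she picks a card and tosses a coin at each level $g\in[d]$. Let $h(t)$ be the highest level at which her coin shows heads. The coin at level $1$ always shows heads, and
\[
\Pr(h(t)=g)=\frac1g\prod_{g'=g+1}^d\left(1-\frac1{g'}\right)=\frac1d.
\]
Let $c(t)$ be the card that she picks at level $h(t)$. Then $a_i(t)=\act(c(t))$, where $\act(c)$ denotes the action on card $c$.

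\emph{The number of actions.} Name each of her cards by its stage, its deck (regular or spare) and its position. The set $\mathcal C$ of these names is not random. A stage whose decks have size $b$ has $Kb/d$ rounds and contributes $2b$ cards, and the stages of each level partition $[S]$. Hence
\begin{equation}\label{eq:cards}
|\mathcal C|=\frac{2d^2S}{K}\leq\frac{8d^4\ln(4n)}{K}+\frac{2d^2T_d}{K}\leq\frac{8d^4\ln(4n)}{K}+K^{3d}.
\end{equation}
In every outcome she uses at most $|\mathcal C|$ actions, as the theorem requires.

\emph{Two likely events.} Let $N_g$ be the total length of the failed subcalls of the stages of level $g$. Since $p^*$ is a point mass, Lemma~\ref{lem:fail} says that $\E[e^N]\leq e^{T_d}$ for each call of level $d$. These calls are independent, so $\E[e^{N_1+\dots+N_d}]\leq e^S$. By Markov's inequality,
\begin{equation}\label{eq:event1}
N_1+\dots+N_d\leq2S
\end{equation}
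except with probability at most $e^{-S}\leq1/(4n)$.

For a fixed map $\phi:\mathcal C\to[m]$, put
\[
X^\phi_t=r^t(\phi(c(t)))-r^t(\act(c(t)))\in[-1,1].
\]
Let $\mathcal G_t$ be generated by all the random choices of the rounds before $t$, by the decks and indices $\kappa_j$ of all stages that begin in round $t$ or earlier, and by the picks and tosses in round $t$ of the players other than $i$. Then $r^t$ is $\mathcal G_t$-measurable and $X^\phi_t$ is $\mathcal G_{t+1}$-measurable. By (\ref{eq:cards}) and the assumption on $K$, the number of maps $\phi$ is $m^{2d^2S/K}\leq e^{S/(4d^2)}$. Fact~\ref{fact:azuma} and a union bound show that
\begin{equation}\label{eq:event2}
\frac1S\sum_{t=1}^SX^\phi_t\leq\frac1S\sum_{t=1}^S\E[X^\phi_t\mid\mathcal G_t]+\frac1d\qquad\text{for all }\phi
\end{equation}
except with probability at most $e^{S/(4d^2)}e^{-S/(2d^2)}\leq1/(4n)$.

So there is an outcome in which (\ref{eq:event1}) and (\ref{eq:event2}) hold for every player. Fix such an outcome, a player $i$ and a map $\phi$.

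\emph{From cards to decks.} Given $\mathcal G_t$, the level $h(t)$ is uniform and independent of her picks in round $t$. At each level, her pick is uniform on a set that contains at least a $1-1/d$ fraction of the deck she holds. Its law is therefore within total variation distance $1/d$ of the uniform law on that deck, which changes the mean of a $[-1,1]$-valued function by at most $2/d$. Also, at each level she holds a spare deck in exactly a $1/K$ fraction of the rounds. Let $D_{g,t}$ be the average of $r^t(\phi(c))-r^t(\act(c))$ over all cards $c$ of her \emph{regular} deck in the level-$g$ stage that contains $t$. It follows that
\begin{equation}\label{eq:decks}
\frac1S\sum_{t=1}^S\E[X^\phi_t\mid\mathcal G_t]\leq\frac2d+\frac2K+\frac1d\sum_{g=1}^d\frac1S\sum_{t=1}^SD_{g,t}.
\end{equation}

\emph{Summing over the levels.} This step is the telescoping argument of~\cite{PR,DDFG}. For $0\leq g\leq d$, let $V_g\in[0,1]$ be the average of $\max_\alpha r^C(\alpha)$ over all calls $C$ of level $g$. For a stage $J$ of level $g\geq1$, with strategy $x_i$ and regular deck $Y_i$, we have
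\[
\frac1{|J|}\sum_{t\in J}D_{g,t}\leq\max_\alpha r^J(\alpha)-\ip{x_i}{r^J}+\ip{x_i-\bar Y_i}{r^J}.
\]
Average this over all stages of level $g$, and note that $r^J$ is the mean of $r^C$ over the subcalls $C$ of $J$. By convexity of the maximum, the average of $\max_\alpha r^J(\alpha)$ is at most $V_{g-1}$. By Fact~\ref{fact:mw}, applied in each call of level $g$, the average of $\ip{x_i}{r^J}$ is at least $V_g-1/d$. Finally, $\ip{x_i-\bar Y_i}{r^C}$ is at most $1$ if $C$ fails and at most $1/d$ otherwise, so the average of the last term is at most $1/d+N_g/S$. Therefore
\[
\frac1S\sum_{t=1}^SD_{g,t}\leq V_{g-1}-V_g+\frac2d+\frac{N_g}{S}.
\]
By (\ref{eq:event1}), the mean of the right-hand side over $g\in[d]$ is at most $1/d+2/d+2/d=5/d$. Together with (\ref{eq:event2}) and (\ref{eq:decks}), this gives
\[
\frac1S\sum_{t=1}^SX^\phi_t\leq\frac8d+\frac2K\leq\frac9d\qquad\text{for all }\phi.
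\]
Given a switching rule $f$, take $\phi=f\circ\act$. Then $X^\phi_t=R^i_f(a(t))$ for every $t$, which completes the proof.
\end{proof}

\section{Correlated Equilibrium with Small Support}

We now sample from the equilibrium of Theorem~\ref{theo:few}. As observed in~\cite{BBP}, a player who uses $B$ actions has only $m^B$ relevant switching rules, so the union bound costs $\ln n+B\ln m$. With $K$ a large multiple of $d^4\ln m$, the part of $B\ln m$ that depends on $n$ is a small fraction of $\ln n$.

\begin{theorem}\label{theo:main}
For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. For all $\varepsilon\in(0,1)$, every $n$-player $m$-action game has a $k$-uniform $\varepsilon$-correlated equilibrium for every integer
\[
k\geq(1+\gamma)\frac{\ln n}{I(\varepsilon)}+\left(\frac{2\ln m}{\varepsilon}\right)^{C_\gamma/\varepsilon}.
\]
\end{theorem}

\begin{proof}
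Apply Theorem~\ref{theo:few} with $d=\lceil72/(\gamma\varepsilon)\rceil$ and $K=\lceil32d^4\ln m/\gamma\rceil$. We obtain a $\rho$-CE $\pi$, with $\rho=9/d\leq\gamma\varepsilon/8$, in which each player uses at most $B$ actions, where
\[
B\ln m\leq\frac\gamma4\ln(4n)+K^{3d}\ln m<\frac\gamma4\ln n+1+K^{3d}\ln m.
\]
Draw $k$ profiles independently from $\pi$. Choose $\lambda>0$ with $\tanh\lambda=\varepsilon$, so that $\lambda\varepsilon-\ln\cosh\lambda=I(\varepsilon)$. For $z\in[-1,1]$, convexity gives $e^{\lambda z}\leq\cosh\lambda+z\sinh\lambda$. Hence, for every $i$ and $f$,
\[
\E_{a\sim\pi}\big[e^{\lambda R^i_f(a)}\big]\leq(1+\rho\varepsilon)\cosh\lambda\leq e^{\rho\varepsilon}\cosh\lambda.
\]
Also, $\rho\varepsilon\leq\gamma\varepsilon^2/8\leq\gamma I(\varepsilon)/4$. By Markov's inequality, the average of $R^i_f$ over the sample exceeds $\varepsilon$ with probability at most $\exp(-k(1-\gamma/4)I(\varepsilon))$.

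This event depends on $f$ only through its values on the actions that $i$ uses, so there are at most $nm^B$ such events. With positive probability none of them occurs, provided that
\[
k\left(1-\frac\gamma4\right)I(\varepsilon)\geq\left(1+\frac\gamma4\right)\ln n+1+K^{3d}\ln m.
\]
Since $(1+\gamma/4)/(1-\gamma/4)\leq1+\gamma$ and $(1-\gamma/4)I(\varepsilon)\geq\varepsilon^2/3$, it is enough that
\[
k\geq(1+\gamma)\frac{\ln n}{I(\varepsilon)}+\frac{3(1+K^{3d}\ln m)}{\varepsilon^2}.
\]
The number $L=2\ln m/\varepsilon$ is at least each of $2\ln2>1$, $1/\varepsilon$ and $\ln m$. So $K\leq L^{O_\gamma(1)}$. As $d=O_\gamma(1/\varepsilon)$, the last term is at most $L^{C_\gamma/\varepsilon}$ for a suitable $C_\gamma$.
\end{proof}

Let $s(n,m,\varepsilon)$ be the least $k$ such that every $n$-player $m$-action game has an $\varepsilon$-CE, uniform or not, with support size at most $k$.

\begin{corollary}\label{cor:sharp}
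There is an absolute constant $c>0$ such that the following hold for fixed $\varepsilon\in(0,1)$, as $n\to\infty$ with $m=m(n)\geq2$.
\begin{enumerate}
\item If $\ln m\leq(\ln n)^{c\varepsilon}$, then $(1-o(1))\dfrac{\ln n}{I(\varepsilon)}\leq s(n,m,\varepsilon)\leq(2+o(1))\dfrac{\ln n}{I(\varepsilon)}$.
\item If $\ln m=(\ln n)^{o(1)}$, then $s(n,m,\varepsilon)=(1+o(1))\dfrac{\ln n}{I(\varepsilon)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $n$, Theorem~\ref{theo:lower} in Appendix~\ref{app:tight} applies with $k=\lfloor(\ln n-6\ln\ln n)/I(\varepsilon)\rfloor$, which gives both lower bounds. For the first upper bound, take $\gamma=1$ in Theorem~\ref{theo:main} and $c=1/(2C_1)$. The additive term is then $O_\varepsilon(\sqrt{\ln n})$. In the second case, the additive term is $(\ln n)^{o(1)}$ for each fixed $\gamma$, and $\gamma$ can be taken arbitrarily small.
\end{proof}

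\section{Discussion}

For small fixed $\varepsilon$, the order of $s(n,m,\varepsilon)$ is now known at both ends. It is $\log^2m$ when $n$ is polynomial in $m$~\cite{BBP,SJFR}, and it is $\log n$ when $\log n$ exceeds a suitable power of $\log m$. In the range of Corollary~\ref{cor:sharp}(2), the worst games with $m$ actions need asymptotically the same number of profiles as the worst games with two.

We have not closed the gap between these two ranges. The exponent $O(1/\varepsilon)$ in Theorem~\ref{theo:main} comes from the nested time scales, each of which is longer than the one below it by a factor polynomial in $\log m$.

\textbf{Open Question 1:} Is $s(n,m,\varepsilon)=O_\varepsilon(\log^2m+\log n)$? Failing that, is it $O_\varepsilon((\log m)^C+\log n)$ for a constant $C$ that does not depend on $\varepsilon$?

For fixed $d$, the choice $K=\lceil8d^4\ln m+(\ln n)^{1/(3d+1)}\rceil$ in Theorem~\ref{theo:few} leaves each player with $O((\log n)^{1-1/(3d+1)}+(\log m)^{3d})$ actions. We do not know whether any dependence on $n$ is needed here.

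\textbf{Open Question 2:} For fixed $\varepsilon$, does every game have an $\varepsilon$-CE in which each player uses $\mathrm{polylog}(m)$ actions, whatever the number of players?

\appendix

\section{Tightness of the coefficient of $\ln n$}
\label{app:tight}

The game below is a variant of the one of Arieli and Babichenko~\cite{AB}, in which every player can reverse her payoff by shifting a common state. They include a player for every possible test of the state. We keep only a random family of tests, in the spirit of the random-matrix lower bounds of~\cite{KY,SJFR}, and this yields the exact constant.

\begin{theorem}\label{theo:lower}
Let $\varepsilon\in(0,1)$, and let $m,k\geq2$ and $n\geq9k^5e^{kI(\varepsilon)}$ be integers. There is an $n$-player $m$-action game in which every $\varepsilon$-CE has support size greater than $k$.
\end{theorem}

\begin{proof}
Let $G$ be a vector space over $\mathbb F_2$ with $k^2\leq|G|<2k^2$. Independently for each player $i$, choose a uniform nonzero $y_i\in G$. Then choose $\tau_i$ uniformly among the functions $G\to\{-1,1\}$ that satisfy $\tau_i(z+y_i)=-\tau_i(z)$ for all $z$. Define
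\[
z(a)=\sum_{i:\,a_i\text{ is odd}}y_i,\qquad u_i(a)=\frac{1-\tau_i(z(a))}{2}.
\]
If $f$ changes the parity of every action, then $R^i_f(a)=\tau_i(z(a))$. A distribution on at most $k$ profiles induces a distribution of $z(a)$ on at most $k$ points. So it suffices to show that the following holds with positive probability: for every $k$-element set $Z\subseteq G$ and every $\nu\in\Delta(Z)$, some player $i$ has $\ip{\nu}{\tau_i|_Z}>\varepsilon$.

Fix $Z$, $\nu$ and $i$. With probability at least $1-\binom k2/(k^2-1)\geq1/2$, the vector $y_i$ is not the difference of two points of $Z$. In that case $\tau_i|_Z$ is uniform on $\{-1,1\}^Z$. Let $j=\lfloor(1+\varepsilon)k/2\rfloor\leq k-1$, and order $Z$ cyclically. If $\sigma\in\{-1,1\}^Z$ has exactly $j+1$ positive entries, then the average of $\ip{\nu}{\sigma'}$ over the $k$ cyclic shifts $\sigma'$ of $\sigma$ is $(2(j+1)-k)/k>\varepsilon$. Hence at least a $1/k$ fraction of these vectors $\sigma$ satisfy $\ip{\nu}{\sigma}>\varepsilon$. Next,
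\[
\binom{k}{j+1}2^{-k}\geq\frac1k\binom kj2^{-k}\geq\frac{e^{-kI(\varepsilon)}}{k(k+1)}.
\]
For $j\geq k/2$, the last step follows from the standard estimate $\binom kj2^{-k}\geq e^{-kI(2j/k-1)}/(k+1)$, since $I$ is increasing on $[0,1)$. Otherwise $j=\lfloor k/2\rfloor$, and $\binom kj\geq2^k/(k+1)$. Altogether,
\[
\Pr\big(\ip{\nu}{\tau_i|_Z}>\varepsilon\big)\geq\frac{e^{-kI(\varepsilon)}}{2k^2(k+1)}\geq\frac{e^{-kI(\varepsilon)}}{3k^3}.
\]
By independence and the assumption on $n$, the probability that no player has $\ip{\nu}{\tau_i|_Z}>\varepsilon$ is at most $e^{-3k^2}$.

This bad event depends on $\nu$ only through the set $\{\sigma\in\{-1,1\}^Z:\ip\nu\sigma>\varepsilon\}$. Half-spaces in $\mathbb R^k$ have VC dimension $k+1$, so by the Sauer--Shelah lemma there are at most $(2^k+1)^{k+1}\leq2^{(k+1)^2}$ such sets. There are at most $(2k^2)^k$ choices of $Z$. For $k\geq2$ we have $2^{(k+1)^2}(2k^2)^k<e^{3k^2}$, and a union bound completes the proof.
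\end{proof}

\end{document}
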